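# A SHORT PROOF OF THE CENG–ANSARI–SCHAIBLE–YAO THEOREM ON GENERALIZED EQUILIBRIUM PROBLEMS AND NONEXPANSIVE MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Ansari, Schaible and Yao proved that a Halpern-type scheme converges strongly to a common solution of a generalized equilibrium problem, a system of two such problems and a fixed point problem for a nonexpansive mapping. They assume that a common solution exists, that the bifunctions satisfy the standard conditions, that the operators are inverse-strongly monotone and that the parameters obey certain control conditions. We give a short direct proof of their theorem, under weaker control conditions. It uses one inequality for resolvents and one weak compactness argument. It needs no preliminary bound on the iterates, no asymptotic regularity, no case distinction and none of the sequence lemmas of Suzuki, Maingé and Xu.

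**Key Words and Phrases:** Generalized equilibrium problems, Halpern iteration, nonexpansive mappings, inverse-strongly monotone mappings, strong convergence.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 47H09, 49J40.

## 1. Introduction

Fix a nonempty closed convex subset $C$ of a real Hilbert space $H$, and write $\operatorname{Fix}(V)$ for the fixed point set of a mapping $V:C\to C$. Given $F:C\times C\to\mathbb R$ and $A:C\to H$, the *generalized equilibrium problem* studied by Takahashi and Takahashi [1] asks for $\bar x\in C$ with

$$F(\bar x,y)+\langle A\bar x,y-\bar x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We call its solution set $EP(F,A)$. The case $A\equiv0$ is the equilibrium problem of [2], and the case $F\equiv0$ is the classical variational inequality.

Ceng, Ansari, Schaible and Yao [3] combined (1.1) with a system. For $G_1,G_2:C\times C\to\mathbb R$, $B_1,B_2:C\to H$ and $\mu_1,\mu_2>0$, one seeks $(\bar x,\bar y)\in C\times C$ with

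$$\begin{cases}G_1(\bar x,x)+\langle B_1\bar y,x-\bar x\rangle+\frac1{\mu_1}\langle\bar x-\bar y,x-\bar x\rangle\ge0,&\forall x\in C,\\[2pt] G_2(\bar y,y)+\langle B_2\bar x,y-\bar y\rangle+\frac1{\mu_2}\langle\bar y-\bar x,y-\bar y\rangle\ge0,&\forall y\in C.\end{cases}\tag{1.2}$$

For $G_1\equiv G_2\equiv0$ this is the system of variational inequalities of [4]. Theorem 3.1 of [3] gives conditions under which the scheme (3.1) below converges strongly to a common solution of (1.1), (1.2) and a fixed point problem. Its proof first bounds the iterates. It then obtains $x_{n+1}-x_n\to0$ from a resolvent perturbation estimate and Suzuki's lemma [5], shows one at a time that several residuals vanish, and ends with Xu's lemma [6].

Related theorems have since been revisited. Saejung and Wongchan [7] gave a short proof of the result of [4], in which the mappings do not vary with $n$. Zhang and Wang [8] removed a hypothesis from the theorem of [1], whose scheme is (3.1) with $y_n=z_n$.

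For varying mappings, the simplest general method known to us is the one used by Aoyama, Kimura and Kohsaka [9]. One bounds the iterates, splits into two cases according to the behaviour of their distance to the expected limit, and applies the lemmas of Xu and Maingé [10]. The lemmas of Saejung and Yotkaew [11] and He and Yang [12] package these two cases as statements about real sequences; see [13] for a recent lemma of a related kind, applied in $\mathbb R^n$. To use this method for (3.1), one must still establish the descent and demiclosedness properties of the mappings involved.

Our aim is a simpler proof of the whole theorem of [3]. It rests on two observations.

1. A single inequality, (2.2), gives both the descent estimate for all three resolvent steps and the identification of weak limits for all three problems.
2. If squared norms of convex combinations are expanded exactly, the theorem reduces to one scalar inequality, (3.5). Its failure along a subsequence would make that subsequence bounded, make its residuals vanish, and produce a solution closer to the anchor than the nearest solution.

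Thus neither boundedness nor the vanishing of any residual has to be proved for the full sequence. The variational characterization of the metric projection is not needed either.

The individual ingredients have precedents. The exact expansion is the Hilbert space form of an estimate used by Saejung [14] in CAT(0) spaces. We recall the device of keeping residuals inside the error term, so that no cases arise, from work on split problems such as [15]. The compactness argument is the usual one for penalty methods. Our contribution is to combine these so that the other steps disappear. The weaker control conditions are a by-product, and relaxed conditions for related schemes appear in [8, 9, 16].

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. For a nonempty closed convex set $K$, the point of $K$ nearest to $u$ is $P_Ku$. We use three standard facts: bounded sequences in $H$ have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous.

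A mapping is *nonexpansive* if it is $1$-Lipschitz. For $\nu>0$, a mapping $B:C\to H$ is *$\nu$-inverse-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\nu\|Bx-By\|^2$ for all $x,y\in C$. The standing hypothesis on a bifunction $G:C\times C\to\mathbb R$ is the following.

**Condition A.** For all $x,y,z\in C$:

- (A1) $G(x,x)=0$;
- (A2) $G(x,y)+G(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- (A4) $G(x,\cdot)$ is convex and lower semicontinuous.

Under Condition A, for each $r>0$ and $x\in H$ there is exactly one $z\in C$ with $G(z,\xi)+\frac1r\langle\xi-z,z-x\rangle\ge0$ for all $\xi\in C$; see [2, 17]. It is denoted by $T_r^Gx$. This fact is needed to define the scheme, and it is the only result on equilibrium problems that we quote.

For $B:C\to H$ and $x\in C$, put $R_rx=T_r^G(x-rBx)$. By definition, $R_rx$ is the unique $x'\in C$ with

$$G(x',\xi)+\Big\langle Bx-\frac{x-x'}r,\ \xi-x'\Big\rangle\ge0,\quad\forall\xi\in C.\tag{2.1}$$

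Setting $x'=x$ shows that $\operatorname{Fix}(R_r)=EP(G,B)$ for every $r>0$.

The next two lemmas are versions of standard facts, namely the averagedness of forward–backward mappings and Browder's demiclosedness principle (see [18]). We prove them in full.

**Lemma 2.1.** *Suppose that $G$ satisfies Condition A and $B$ is $\nu$-inverse-strongly monotone.*

(i) *For $x,y\in C$ and $r>0$,*

$$\|R_rx-R_ry\|^2\le\|x-y\|^2-\Big(1-\frac r{2\nu}\Big)\|(x-R_rx)-(y-R_ry)\|^2.$$

(ii) *If $w_k\in C$, $w_k\rightharpoonup w$, $\inf_kr_k>0$ and $w_k-R_{r_k}w_k\to0$, then $w\in EP(G,B)$.*

*Proof.* For $x,y\in C$ and $r,s>0$, write $x'=R_rx$, $y'=R_sy$, $e=x-x'$ and $f=y-y'$. Take $\xi=y'$ in the inequality (2.1) for $x'$, take $\xi=x'$ in the one for $y'$, and add. Using (A2) and then $x'-y'=(x-y)-(e-f)$, we get

$$\begin{aligned}\Big\langle\frac er-\frac fs,\ x'-y'\Big\rangle&\ge\langle Bx-By,x'-y'\rangle\\&\ge\nu\|Bx-By\|^2-\|Bx-By\|\,\|e-f\|\ \ge\ -\frac{\|e-f\|^2}{4\nu}.\end{aligned}\tag{2.2}$$

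(i) Take $s=r$ and insert (2.2) in

$$\|x-y\|^2=\|x'-y'\|^2+2\langle e-f,x'-y'\rangle+\|e-f\|^2.$$

(ii) We have $w\in C$. Take $x=w_k$, $r=r_k$, $y=w$ and $s=\nu$, so that $f=w-R_\nu w$. As $k\to\infty$, we have $e\to0$, $e/r_k\to0$ and $x'-y'\rightharpoonup f$. Hence (2.2) gives $-\|f\|^2/\nu\ge-\|f\|^2/(4\nu)$. So $f=0$, that is, $w\in\operatorname{Fix}(R_\nu)=EP(G,B)$. □

**Lemma 2.2.** *Let $V:C\to C$ be nonexpansive. Then $\operatorname{Fix}(V)$ is closed and convex. If $w_k\in C$, $w_k\rightharpoonup w$ and $w_k-Vw_k\to0$, then $w\in\operatorname{Fix}(V)$.*

*Proof.* A point $w\in C$ is fixed exactly when $\|Vx-w\|^2\le\|x-w\|^2$ for all $x\in C$ (for sufficiency, take $x=w$). Each of these inequalities is affine in $w$, which gives the first assertion.

Expanding $\|Vx-Vy\|^2\le\|x-y\|^2$ shows that $B=I-V$ is $\frac12$-inverse-strongly monotone. For this $B$ and $G\equiv0$, (2.1) gives $R_1=V$. So the second assertion is Lemma 2.1(ii) with $r_k=1$. □

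## 3. Main Results

**Theorem 3.1.** *Suppose that $F,G_1,G_2:C\times C\to\mathbb R$ satisfy Condition A, that $A,B_1,B_2:C\to H$ are inverse-strongly monotone with constants $\nu_0,\nu_1,\nu_2$, and that $S:C\to C$ is nonexpansive. For $i=1,2$, take $\mu_i\in(0,2\nu_i)$ and put $U_i=T_{\mu_i}^{G_i}(I-\mu_iB_i)$. Put $\Gamma=U_1U_2$ and assume that*

$$\Omega=\operatorname{Fix}(S)\cap EP(F,A)\cap\operatorname{Fix}(\Gamma)\ne\emptyset.$$

*Given $u,x_1\in C$, define*

$$\begin{cases}z_n=T_{\lambda_n}^F(x_n-\lambda_nAx_n),\\ y_n=\Gamma z_n,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)S[\alpha_nu+(1-\alpha_n)y_n],\end{cases}\tag{3.1}$$

*where $0<a\le\lambda_n\le b<2\nu_0$, $\alpha_n\in[0,1]$, $\beta_n\in(0,1]$ and*

$$\frac{\alpha_n}{\beta_n}\to0,\qquad\sum_{n=1}^\infty\alpha_n(1-\beta_n)=\infty.\tag{3.2}$$

*Then $x_n\to\bar x=P_\Omega u$, and $(\bar x,\bar y)$ solves (1.2) for $\bar y=U_2\bar x$.*

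**Remark 3.1.** Theorem 3.1 of [3] has the same data, scheme and conclusion. In place of (3.2) it assumes

$$0<c\le\beta_n\le d<1,\qquad\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad\lambda_n-\lambda_{n+1}\to0.$$

The first three conditions imply (3.2), so that theorem is contained in the one above.

*Proof of Theorem 3.1.* By Lemma 2.1(i), the mappings $\Gamma$ and $T_a^F(I-aA)$ are nonexpansive. So $\Omega$ is closed and convex by Lemma 2.2, and $\bar x$ is well defined. By (2.1), the equations $\bar x=U_1\bar y$ and $\bar y=U_2\bar x$ are exactly (1.2). Note also that $\alpha_n\le\alpha_n/\beta_n\to0$. Put

$$s_n=\|x_n-\bar x\|^2,\qquad D=\|u-\bar x\|^2,\qquad t_n=\alpha_nu+(1-\alpha_n)y_n,\qquad\gamma_n=\alpha_n(1-\beta_n).$$

*Step 1: an estimate for one iteration.* Let $v_n=U_2z_n$ and $h=\bar x-\bar y$. Let $\kappa>0$ be the least of $1-\frac b{2\nu_0}$, $1-\frac{\mu_1}{2\nu_1}$ and $1-\frac{\mu_2}{2\nu_2}$. The mappings $T_{\lambda_n}^F(I-\lambda_nA)$, $U_2$, $U_1$, applied in turn, act by

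$$x_n\mapsto z_n\mapsto v_n\mapsto y_n,\qquad\bar x\mapsto\bar x\mapsto\bar y\mapsto\bar x.$$

Adding the three corresponding instances of Lemma 2.1(i) gives

$$\|y_n-\bar x\|^2\le s_n-\kappa\rho_n,\qquad\rho_n:=\|x_n-z_n\|^2+\|z_n-v_n-h\|^2+\|v_n-y_n+h\|^2.\tag{3.3}$$

Apply the identity

$$\|\theta x+(1-\theta)y\|^2=\theta\|x\|^2+(1-\theta)\big(\|y\|^2-\theta\|x-y\|^2\big)$$

to $t_n-\bar x$ and to $x_{n+1}-\bar x$. With (3.3) and $\|St_n-\bar x\|\le\|t_n-\bar x\|$, it yields

$$\begin{aligned}\|t_n-\bar x\|^2&\le\alpha_nD+(1-\alpha_n)\big(s_n-\kappa\rho_n-\alpha_n\|u-y_n\|^2\big),\\ s_{n+1}&\le\beta_ns_n+(1-\beta_n)\big(\|t_n-\bar x\|^2-\beta_n\|x_n-St_n\|^2\big).\end{aligned}$$

Substituting the first line in the second, we obtain

$$s_{n+1}\le(1-\gamma_n)s_n+(1-\beta_n)(\alpha_nD-E_n),\tag{3.4}$$

where

$$E_n=\alpha_n(1-\alpha_n)\|u-y_n\|^2+(1-\alpha_n)\kappa\rho_n+\beta_n\|x_n-St_n\|^2.$$

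*Step 2: a lower bound for $E_n$.* Fix $\varepsilon>0$. We claim that

$$E_n\ge\alpha_n(D-\varepsilon)\quad\text{for all large }n.\tag{3.5}$$

Suppose instead that $E_n<\alpha_n(D-\varepsilon)$ for all $n$ in an infinite set $M$. The three terms of $E_n$ are nonnegative. So for $n\in M$ we have $\alpha_n>0$ and

$$(1-\alpha_n)\|u-y_n\|^2<D-\varepsilon,\qquad(1-\alpha_n)\kappa\rho_n\le\alpha_nD,\qquad\|x_n-St_n\|^2\le\frac{\alpha_n}{\beta_n}D.\tag{3.6}$$

In the rest of this step, $n\to\infty$ within $M$. By (3.6), $y_n$ is bounded, $\rho_n\to0$ and $x_n-St_n\to0$. Hence

$$x_n-z_n\to0,\qquad z_n-y_n=(z_n-v_n-h)+(v_n-y_n+h)\to0,\qquad t_n-y_n=\alpha_n(u-y_n)\to0,$$

and therefore $t_n-St_n\to0$. After shrinking $M$, the sequences $x_n,z_n,y_n,t_n$ have a common weak limit $w$.

Lemma 2.1(ii), applied to $x_n-z_n\to0$, gives $w\in EP(F,A)$. Lemma 2.2, applied to $z_n-\Gamma z_n\to0$ and to $t_n-St_n\to0$, gives $w\in\operatorname{Fix}(\Gamma)\cap\operatorname{Fix}(S)$. Thus $w\in\Omega$. Since $\bar x$ is the point of $\Omega$ nearest to $u$, the first inequality in (3.6) leads to

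$$D\le\|u-w\|^2\le\liminf_{n\in M}\|u-y_n\|^2\le D-\varepsilon.$$

This contradiction proves (3.5).

*Step 3: conclusion.* By (3.4) and (3.5), there is $N$ such that $s_{n+1}-\varepsilon\le(1-\gamma_n)(s_n-\varepsilon)$ for all $n\ge N$. Since $1-\gamma_n\ge0$, it follows that

$$s_{n+1}-\varepsilon\le(s_N-\varepsilon)\prod_{k=N}^n(1-\gamma_k),\quad\forall n\ge N.$$

The product tends to $0$ because $\sum_k\gamma_k=\infty$. Hence $\limsup_ns_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to\bar x$. □

The three consequences drawn in [3] also hold under (3.2). In each of them, all hypotheses of Theorem 3.1 that are not explicitly changed remain in force, including $\Omega\ne\emptyset$.

**Corollary 3.1.** *If $A\equiv0$, so that $z_n=T_{\lambda_n}^Fx_n$, the conclusion of Theorem 3.1 holds whenever $0<a\le\lambda_n\le b<\infty$.*

*Proof.* The zero mapping is $\nu_0$-inverse-strongly monotone with $\nu_0=b$. □

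**Corollary 3.2.** *The conclusion of Theorem 3.1 holds with $z_n=P_C(x_n-\lambda_nAx_n)$ and with $EP(F,A)$ replaced by $\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}$.*

*Proof.* Take $F\equiv0$, for which $T_r^F=P_C$. □

**Corollary 3.3.** *Let $A=I-T$, where $T:C\to C$ is $k$-strictly pseudocontractive with $0\le k<1$, that is,*

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

*If $0<a\le\lambda_n\le b<1-k$, the conclusion of Theorem 3.1 holds with $z_n=T_{\lambda_n}^F((1-\lambda_n)x_n+\lambda_nTx_n)$.*

*Proof.* Substituting $T=I-A$ and expanding shows that $A$ is $\frac{1-k}2$-inverse-strongly monotone. □

## References

[1] S. Takahashi, W. Takahashi, *Strong convergence theorem for a generalized equilibrium problem and a nonexpansive mapping in a Hilbert space*, Nonlinear Anal., **69**(2008), 1025-1033.

[2] E. Blum, W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, **63**(1994), 123-145.

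[3] L.-C. Ceng, Q.H. Ansari, S. Schaible, J.-C. Yao, *Iterative methods for generalized equilibrium problems, systems of general generalized equilibrium problems and fixed point problems for nonexpansive mappings in Hilbert spaces*, Fixed Point Theory, **12**(2011), No. 2, 293-308.

[4] L.-C. Ceng, C.-Y. Wang, J.-C. Yao, *Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities*, Math. Methods Oper. Res., **67**(2008), 375-390.

[5] T. Suzuki, *Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals*, J. Math. Anal. Appl., **305**(2005), 227-239.

[6] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2), **66**(2002), 240-256.

[7] S. Saejung, K. Wongchan, *A note on Ceng-Wang-Yao's result*, Math. Methods Oper. Res., **73**(2011), doi:10.1007/s00186-010-0339-9.

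[8] H. Zhang, F. Wang, *An iterative method with norm convergence for a class of generalized equilibrium problems*, J. Appl. Math., **2013**(2013), Article ID 647524.

[9] K. Aoyama, Y. Kimura, F. Kohsaka, *Strong convergence theorems for strongly relatively nonexpansive sequences and applications*, arXiv:1202.1628, 2012.

[10] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16**(2008), 899-912.

[11] S. Saejung, P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75**(2012), 742-750.

[12] S. He, C. Yang, *Solving the variational inequality problem defined on intersection of finite level sets*, Abstr. Appl. Anal., **2013**(2013), Article ID 942315.

[13] P. Barros, V. Guigues, R. Behling, L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451, 2026.

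[14] S. Saejung, *Halpern's iteration in CAT(0) spaces*, Fixed Point Theory Appl., **2010**(2010), Article ID 471781.

[15] Y. Yao, Y.-C. Liou, M. Postolache, *Self-adaptive algorithms for the split problem of the demicontractive operators*, Optimization, **67**(2018), 1309-1319.

[16] H. Yu, F. Wang, *Generalized Halpern iteration with new control conditions and its application*, J. Fixed Point Theory Appl., **25**(2023), No. 2, Article 45.

[17] P.L. Combettes, S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6**(2005), 117-136.

[18] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.
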